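# Adversarial Channels with Feedback from Many Receivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sender broadcasts one message to $K$ receivers using $n$ symbols from a $q$-ary alphabet. On each link separately, an adversary may cause up to $pn$ errors and $rn$ erasures. The sender has full noiseless feedback from every receiver, while each receiver sees only his own output. We ask how the zero-error capacity depends on $K$.

For all $q$, $p$ and $r$, we determine the capacity when $K\to\infty$ and $\log K=o(n)$. It equals the capacity of a single causal adversarial channel with no feedback. We explain this at every blocklength: the number of receivers that can be served is, up to a factor $O(n)$, the reciprocal of the optimal error probability against a causal adversary.

For erasures alone, we determine the largest erasure fraction that permits a positive rate, for every fixed $K$ and $q$. In the binary case the thresholds for $K=1,2,3,\ldots$ are $1,1,\frac23,\frac23,\frac35,\frac35,\ldots$. Finally, we show that $O(1)$ feedback bits per receiver do not increase capacity once $K/n\to\infty$.

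## I. Introduction

How much is feedback worth when the sender has more than one listener? Without feedback, the size of the audience does not matter in the zero-error setting, because a code that corrects every permitted noise pattern for one receiver does so for all of them. With feedback it can matter. The sender chooses each symbol to resolve a receiver's current doubts, and different receivers may have different doubts.

### A. Adversarial Channels with One Receiver

Suppose that Alice sends $n$ symbols to Bob and that an adversary causes at most $pn$ errors and $rn$ erasures. For binary codes, full noiseless feedback raises the tolerable error fraction from $1/4$ to $1/3$, and the tolerable erasure fraction from $1/2$ to $1$. Berlekamp [2] and Zigangirov [3] found the binary capacity for errors. Larger alphabets are treated in [4].

Ruzomberka, Jang, Love and Poor [1] limit Bob to $O(1)$ bits of feedback. The capacity expression that they state is the one found by Chen, Jaggi and Langberg [9] for a different problem. There, Alice has no feedback but may randomize, a small error probability is allowed, and the adversary is *causal*, meaning that it cannot see future symbols. The authors of [1] point to this coincidence and relate the two problems through their proof techniques. This raises the question of whether the causal adversary is actually equivalent to some deterministic, zero-error feedback problem.

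### B. Adversarial Channels with $K$ Receivers

We show that it is, and that the problem is feedback coding for many receivers. Let $K$ Bobs listen to the same transmission. Each link has its own budget of $pn$ errors and $rn$ erasures. Alice sees every output as soon as it is received. Each Bob must decode the message from his own output alone. We write $C_q^{[K]}(p,r)$ for the zero-error capacity, so that $C_q^{[1]}$ is the usual capacity with full feedback.

It is essential that the Bobs do not see one another's outputs. If they did, they could all decode as the first Bob does.

### C. Results & Discussion

Let $\gamma=(q-1)/q$ and let $H_q$ be the $q$-ary entropy function. For real $u$ and $e\ge0$, define
$$J(u,e)=\begin{cases}u\,(1-H_q(e/u)),& e<\gamma u,\\ 0,&\text{otherwise.}\end{cases}$$
For $\beta\in(0,1]$, define
$$F_\beta(p,r)=\min_{\bar p\in[0,p]}J\big(\alpha_\beta(\bar p),\bar p\big),\qquad \alpha_\beta(\bar p)=1-\frac{2(p-\bar p)+r}{\beta}.$$
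Then $F_\gamma$ is the expression of [1], [9].

Let $v=2\lceil K/2\rceil$, and split $v$ into $q$ parts $n_1,\ldots,n_q$ that are as equal as possible. Define
$$\gamma_K=\frac{v^2-\sum_i n_i^2}{v(v-1)}.$$
This is the largest possible fraction of unequal pairs among $v$ symbols from a $q$-ary alphabet. It is at least $\gamma$, the average fraction for random symbols. Since $v^2/q\le\sum_i n_i^2\le v^2/q+q/4$, we also have
$$\gamma_K\le\frac{\gamma v}{v-1},\qquad \gamma_K=\gamma+\frac{\gamma}{v}+O_q(v^{-2}).\tag{1}$$

**Theorem 1 (Many Receivers).** *Let $q\ge2$ and $p,r\in[0,1]$. For every fixed $K\ge1$,*
$$F_\gamma(p,r)\le C_q^{[K]}(p,r)\le F_{\gamma_K}(p,r)\le F_\gamma(p,r)+\frac2K.$$
*If $K=K(n)\to\infty$ and $\log K(n)=o(n)$, then $C_q^{[K]}(p,r)=F_\gamma(p,r)$.*

With a large audience, positive rates therefore require $2p+r<\gamma$, exactly as without feedback. At low noise, on the other hand, the audience costs nothing. Taking $\bar p=p$ shows that $F_{\gamma_K}(p,0)\le1-H_q(p)$ for $p\le\gamma$. Hence $C_q^{[K]}(p,0)=1-H_q(p)$ for every $K$ whenever $F_\gamma(p,0)=1-H_q(p)$ and $p\le\gamma$. For $q=2$ this holds for $p\le p^*\approx0.08$ [1, Appendix A].

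For erasures we find the exact threshold for each $K$.

**Theorem 2 (Erasures).** *Let $q\ge2$ and fix $K\ge1$. Then $C_q^{[K]}(0,r)>0$ if and only if $r<\gamma_K$. In that range,*
$$1-r-\frac{r}{q\gamma_K}\le C_q^{[K]}(0,r)\le1-\frac r{\gamma_K}.\tag{2}$$
*In particular, for fixed $q$ and $0<r<\gamma$, we have $C_q^{[K]}(0,r)=1-r/\gamma+\Theta(1/K)$.*

The first values of the threshold $\gamma_K$ are as follows.

| $K$ | 1, 2 | 3, 4 | 5, 6 | 7, 8 | $\to\infty$ |
|---|---|---|---|---|---|
| $q=2$ | $1$ | $2/3$ | $3/5$ | $4/7$ | $1/2$ |
| $q=3$ | $1$ | $5/6$ | $4/5$ | $3/4$ | $2/3$ |

Adding an even-numbered receiver never lowers the threshold. This comes from Brooks' theorem on graph coloring.

The next result explains why the causal capacity appears. Let $P^*(n,M)$ be the least maximal error probability with which a stochastic encoder can send one of $M$ messages to one receiver, without feedback, against a causal adversary.

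**Theorem 3 (Equivalence).** *Fix $q,p,r,n$ and $M$. A zero-error feedback code of length $n$ with $M$ messages for $K$ receivers exists if $K\,P^*(n,M)<1$. None exists if $K\,P^*(n,M)>2n\ln q$.*

Lastly, we limit each Bob to $B$ bits of feedback, in the sense of [1].

**Theorem 4 (Partial Feedback).**

*(a) Let $K\ge2^{B+1}n\ln q$. If there is a zero-error code with $M$ messages and $B$ feedback bits per receiver, then there is a zero-error code with at least $M/2$ messages and no feedback, for the same $q,p,r,n$.*

*(b) Let $p=0$, $0<R<1-r/\gamma$ and $\log K=o(n)$. Then rate $R$ is achievable with $B=O(\log(K+1))$, where the constant depends only on $q$, $r$ and $R$.*

By (a), $O(1)$-bit feedback does not increase capacity when $K/n\to\infty$. For binary erasures with $0<r<1/2$, the Elias bound [21] limits the capacity without feedback to $1-H_2\big((1-\sqrt{1-2r})/2\big)$, which is less than $1-2r$. For rates strictly between these two values, and $n^2\le K\le2^{o(n)}$, it follows that $\Theta(\log K)$ bits per receiver are necessary and sufficient.

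### D. Related Work

Earlier restrictions on adversarial feedback codes concern the number of feedback bits [1], [5], [6] or rounds [7], always for one receiver. Broadcast with feedback has been studied under random noise, for example in [10]–[12]. We know of no earlier treatment of the zero-error problem considered here.

The code and decoder in Theorem 1 are adapted from [9]. The idea of replacing their randomness by a deliberate choice, which keeps listed messages far apart, is from [1]. Our converse begins with the babble stage of [8], and then uses Plotkin's averaging argument [13] across receivers. We do not use the capacity theorem of [1]; see Section III-D.

The scheme for Theorem 2 is the main new construction. It simulates a local coloring algorithm in the sense of [17]; see [18] for fractional colorings in that model. Our coloring lemma adapts the approximate measurable Brooks theorem of Conley and Kechris [15], later strengthened in [16]. Theorem 3 combines an Erdős–Selfridge potential [19] with the sampling of mixed strategies [20].

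### E. Organization & Notation

Section II defines the model. Section III gives the scheme for Theorem 1, and Sections IV and V prove that theorem. Sections VI–VIII prove Theorems 2–4.

Let $\mathcal Q=\{0,\ldots,q-1\}$, $\mathcal Y=\mathcal Q\cup\{?\}$ and $[n]=\{1,\ldots,n\}$. The distance $d_H$ counts disagreements at unerased positions, and $\circ$ denotes concatenation. The function $J$ is continuous and satisfies $J(nu,ne)=nJ(u,e)$. Appendix A shows that
$$J(u',e')\le J(u,e)+\max\{u'-u,0\}\qquad\text{whenever } e'\ge e.\tag{3}$$

## II. Channel Model

### A. Channel Model

An output $y\in\mathcal Y^t$ is *admissible* for $x\in\mathcal Q^t$, where $t\le n$, if $d_H(x,y)\le pn$ and $y$ has at most $rn$ erasures.

A *causal strategy* is a map $\sigma:\mathcal Q^n\to\mathcal Y^n$ such that $\sigma(x)$ is admissible for $x$ and its $t$-th symbol depends only on $x_1,\ldots,x_t$. We define
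$$P^*(n,M)=\min_{\phi,\,(X_m)}\ \max_{m,\,\sigma}\ \mathbb P\big(\phi(\sigma(X_m))\ne m\big).$$
Here $m$ ranges over $\mathcal M=[M]$, each $X_m$ is a random element of $\mathcal Q^n$, and $\phi:\mathcal Y^n\to\mathcal M$.

### B. Codes with Feedback

A code for $K$ receivers consists of an encoder and decoders $\phi_1,\ldots,\phi_K:\mathcal Y^n\to\mathcal M$. The encoder computes $x_t$ from $m$ and the first $t-1$ symbols of the outputs $y^1,\ldots,y^K$.

An *execution* is a tuple $(m,y^1,\ldots,y^K)$. It determines the transmitted word $x$, and it is *admissible* if every $y^j$ is admissible for $x$. The code is *zero-error* if $\phi_j(y^j)=m$ for every $j$ in every admissible execution.

In Theorem 4 only, Bob $j$ instead sends feedback symbols at fixed times from a fixed alphabet. Each symbol is a function of his output so far, and there are at most $2^B$ feedback sequences. Alice sees only these symbols.

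### C. Capacity

A rate $R$ is *achievable* if zero-error codes with $M\ge q^{Rn}$ exist for all large $n$. The capacity $C_q^{[K]}(p,r)$ is the supremum of the achievable rates. It is nonincreasing in $K$, since Alice can simulate additional noiseless links.

We treat $q^{Rn}$ as an integer. When a scheme has a constant number $T$ of blocks, we assume that $T$ divides $n$. Leaving fewer than $T$ symbols unused changes $p$, $r$ and $R$ by $O(1/n)$, which does not affect our bounds.

## III. Achievability Scheme

Fix $R\in(0,1]$ and $\epsilon\in(0,1/4)$, and suppose that $\log K=o(n)$. Set
$$T=\lceil1/\epsilon\rceil,\quad \ell=n/T,\quad L=\lceil6/\epsilon\rceil,\quad L'=\lceil3T\epsilon^{-2}\ln q\rceil,\quad \mathcal Z=[KTL^2L'+1].$$

### A. Codebook and Lists

The codebook consists of maps $\mathcal C_k:\mathcal M\times\mathcal Z\to\mathcal Q^\ell$ for $k\in[T]$.

Let $y_{\le k}$ be the first $k$ blocks of an output $y$, and let $u_k$ be the number of unerased symbols in them. The list $\mathcal L_k(y)$ contains each message $m'$ for which some $z'_1,\ldots,z'_k$ satisfy
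$$J\Big(u_k,\ d_H\big(\mathcal C_1(m',z'_1)\circ\cdots\circ\mathcal C_k(m',z'_k),\,y_{\le k}\big)\Big)\ge(R+\epsilon)n.$$

For $m\ne m'$, call $z$ *bad for $(m,m')$ in block $k$* if
$$d_H\big(\mathcal C_k(m,z),\mathcal C_k(m',z')\big)<(\gamma-\epsilon)\ell\quad\text{for some }z'\in\mathcal Z.$$

The codebook is *good* if every list has at most $L$ members and, in every block, each ordered pair of messages has at most $L'$ bad values.

### B. Encoding Function

Before block $k$, Alice computes $\mathcal L_i(y^j)$ for all $i<k$ and $j\in[K]$. She chooses the least $z_k$ that is not bad for $(m,m')$ for any $m'\ne m$ in these lists. She then sends $\mathcal C_k(m,z_k)$. For a good codebook at most $KTLL'$ values are excluded, so $z_k$ exists.

### C. Decoding

Given a Bob's output, the *cost* of a word on blocks $k+1,\ldots,T$ is twice its distance from the output on those blocks, plus the number of erasures there.

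A message $m'$ *passes at $k$* if $m'\in\mathcal L_k(y)$ and some word $\mathcal C_{k+1}(m',z'_{k+1})\circ\cdots\circ\mathcal C_T(m',z'_T)$ has cost less than $(\gamma-\epsilon)(n-k\ell)$. Bob outputs a message that passes at the smallest possible $k$. He does not need to know $z_1,\ldots,z_T$.

### D. Relationship to Earlier Codes

In [9], Alice draws $z_k$ at random. In [1], Bob chooses $z_k$ so as to separate the messages on his lists. Step (e) in the proof of [1, Lemma 11] applies this separation to the transmitted message in blocks where it need not yet be on any list. We could not justify that step for $p>0$.

The difficulty does not arise here. Alice makes the choice herself, so she can separate $m$ from the listed messages whether or not $m$ is listed.

## IV. Proof of Theorem 1: Lower Bound

### A. Overview of Achievability Proof

We first show that a good codebook exists. We then show that the true message enters each Bob's list while the remaining noise is still too weak to imitate a listed rival.

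### B. Existence of a Good Code

**Lemma 1.** *For all large $n$, a good codebook exists.*

*Proof.* Choose all the words $\mathcal C_k(m,z)$ independently and uniformly. Note that $|\mathcal Z|=2^{o(n)}$.

Fix $k$ and $y_{\le k}$. Let $e$ be the largest nonnegative integer with $J(u_k,e)\ge(R+\epsilon)n$; if there is none, the list is empty. Since $e<\gamma u_k$, the entropy bound on Hamming balls shows that a uniform word lies within distance $e$ of $y_{\le k}$ with probability at most $q^{-J(u_k,e)}$. So messages are listed independently, each with probability at most $|\mathcal Z|^Tq^{-(R+\epsilon)n}$. The list has $L$ or more members with probability at most
$$\big(|\mathcal Z|^Tq^{-\epsilon n}\big)^L\le q^{-\epsilon nL/2}\le q^{-3n}.$$

Next fix $k$ and $m\ne m'$, and condition on the words $\mathcal C_k(m',\cdot)$. The values $z$ are bad independently. By Hoeffding's inequality, each is bad with probability at most $|\mathcal Z|\exp(-2\epsilon^2\ell)$. So $L'$ or more are bad with probability at most
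$$\big(|\mathcal Z|^2\exp(-2\epsilon^2\ell)\big)^{L'}\le\exp(-\epsilon^2\ell L')\le q^{-3n}.$$

There are at most $Tq^{2n}$ events of each kind, and a union bound finishes the proof. ∎

### C. Correctness of Decoding

Let $0<R<F_\gamma(p,r)$, set $\epsilon=(F_\gamma(p,r)-R)/5$, and use a good codebook. Fix an admissible execution and one Bob.

Let $e_k$ and $\lambda_k$ be the numbers of errors and erasures in his first $k$ blocks. Then $u_k=k\ell-\lambda_k$. Put $I_k=J(u_k,e_k)$, with $I_0=0$. Call $k\in[T]$ *quiet* if the word actually sent after block $k$ has cost less than $(\gamma-\epsilon)(n-k\ell)$.

**Lemma 2.** *If $k$ is not quiet, then $I_{k-1}\ge(R+\epsilon)n$.*

*Proof.* The adversary's budgets give
$$2(pn-e_k)+rn-\lambda_k\ge(\gamma-\epsilon)(n-k\ell)\ge\gamma(n-u_k-\lambda_k)-\epsilon n.$$
Put $\bar p=e_k/n$. Rearranging, and using $1/2\le\gamma\le1$, we obtain $u_k\ge n\alpha_\gamma(\bar p)-2\epsilon n$. By (3),
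$$I_k\ge nJ(\alpha_\gamma(\bar p),\bar p)-2\epsilon n\ge(R+3\epsilon)n.$$
Applying (3) again gives $I_{k-1}\ge I_k-\ell\ge I_k-\epsilon n$. ∎

The index $T$ is not quiet. By Lemma 2, there is therefore a least $k^*$ with $I_{k^*}\ge(R+\epsilon)n$, and every $k\le k^*$ is quiet. In particular, $m\in\mathcal L_{k^*}(y)$ and $m$ passes at $k^*$.

Suppose that some $m'\ne m$ passes at some $k\le k^*$. Compare its passing word with the word actually sent after block $k$. Their distance is at most the sum of their distances from the output plus the number of erasures. This is the average of their costs, so it is less than $(\gamma-\epsilon)(n-k\ell)$.

But $m'\in\mathcal L_k(y)$, so Alice's choices make the distance at least $(\gamma-\epsilon)\ell$ in each of the last $T-k$ blocks. This is a contradiction, and Bob outputs $m$. Hence $C_q^{[K]}(p,r)\ge F_\gamma(p,r)$ whenever $\log K=o(n)$. ∎

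## V. Proof of Theorem 1: Upper Bound

### A. Overview of Converse Proof

The adversary first gives all Bobs the same output, chosen so that $v$ messages remain plausible. We then build $v$ executions in parallel, one for each of these messages. Every pair of executions is assigned to a Bob, who is kept unable to tell them apart for as long as the budget lasts. Alice cannot separate all the pairs quickly enough.

### B. The Attack

Fix $K$ and $R>F_{\gamma_K}(p,r)$, and consider any code with $M\ge q^{Rn}$. Let $\bar p$ attain the minimum in $F_{\gamma_K}$, and put
$$\alpha=\max\{\alpha_{\gamma_K}(\bar p),0\},\qquad b=\min\{n,\lceil\alpha n\rceil+6\},\qquad e=\min\{\lfloor\bar pn\rfloor,\lfloor\gamma b\rfloor\}.$$
By continuity, $J(b,e)=nF_{\gamma_K}(p,r)+o(n)$. Let $P=\lfloor pn\rfloor-e$ and $E=\lfloor rn\rfloor$. Then
$$\gamma_K(n-b)\le2P+E.\tag{4}$$
This is trivial if $b=n$. Otherwise the left side is at most $(2(p-\bar p)+r)n-3$, and the right side is at least this number.

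**Babble.** Give every Bob the same prefix $y\in\mathcal Q^b$. For fixed $m$, the symbol $x_t$ depends only on $y_1,\ldots,y_{t-1}$. So the map from $y$ to the error pattern $y-x \bmod q$ is a bijection of $\mathcal Q^b$.

The number of prefixes that correspond to exactly $e$ errors is therefore
$$\binom be(q-1)^e=q^{\,b-J(b,e)-o(n)}.$$
Averaging over $y$, some prefix corresponds to exactly $e$ errors for at least $q^{Rn-J(b,e)-o(n)}$ messages. For large $n$ this is at least $v$. Fix such a prefix and $v$ such messages.

**Push.** Since $v$ is even, the edges of the complete graph on these messages split into $v-1\le K$ perfect matchings. Assign matching $j$ to Bob $j$. If one Bob is left over, his link is noiseless from now on.

Advance all $v$ executions together, one symbol at a time. For each edge $\{a,a'\}$ of matching $j$, define Bob $j$'s outputs in executions $a$ and $a'$ as follows. When Alice sends the same symbol in both, deliver it. When her symbols differ:

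1. on the first $E$ occasions, deliver an erasure in both executions;
2. on the next $P$ occasions, deliver the symbol of execution $a$ in both;
3. on the next $P$ occasions, deliver the symbol of execution $a'$ in both;
4. afterwards, deliver each symbol unchanged.

### C. Analysis of the Attack

Every link of every execution has at most $e+P\le pn$ errors and $E\le rn$ erasures. So all $v$ executions are admissible.

At each time, Alice's symbols differ for at most a fraction $\gamma_K$ of the pairs of executions. Hence some pair differs at no more than $\gamma_K(n-b)$ times after the babble stage. By (4), this pair never reaches rule 4. Its Bob receives the same output under two different messages, so the code is not zero-error. Thus $C_q^{[K]}\le F_{\gamma_K}$.

If $2p+r\ge1$, then $F_{\gamma_K}=F_\gamma=0$. Otherwise, (1) and (3) give
$$F_{\gamma_K}-F_\gamma\le\frac1\gamma-\frac1{\gamma_K}\le\frac1{\gamma v}\le\frac2K.$$
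The statement for $K(n)\to\infty$ follows from monotonicity in $K$ and Section IV. This proves Theorem 1. ∎

## VI. Proof of Theorem 2

Theorem 1 gives $C_q^{[K]}(0,r)\le\max\{1-r/\gamma_K,0\}$. The matching threshold follows from the next proposition.

**Proposition 1.** *Fix $q$, $K$ and $\beta<\gamma_K$. On channels with erasures only, there are codes of positive rate in which every Bob who suffers at most $\beta n$ erasures decodes correctly, however many erasures the other Bobs suffer.*

### A. Overview

A Bob who cannot decode is considering another execution, with another message. In that execution the other Bobs have doubts of their own, and so on. These possibilities form a graph of degree at most $K$. If Alice could color it properly with $v$ colors, she could keep neighbors at relative distance $\gamma_K$.

We first show that an almost proper coloring can be computed from a neighborhood of bounded radius. Alice then has to learn her neighborhood. Her codewords carry her current picture of it, so the Bobs' lists tell her what her counterparts in neighboring executions believe. The adversary can disturb these pictures, but a priority rule ensures that it does so only a bounded number of times.

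### B. A Local Coloring

Let $W$ be the group generated by the letters $1,\ldots,K$, each of order two, with no other relations. Its elements are the words in which no two consecutive letters are equal. Let $W_d$ be the set of words of length at most $d$.

A *view of depth $d$* over a set $\Lambda$ is a map $\omega:W_d\to\Lambda$. Its *root* is $\omega(\emptyset)$. Views $\omega,\omega'$ are *adjacent* if their roots differ and, for some $j\in[K]$,
$$\omega(jw)=\omega'(w),\quad \omega'(jw)=\omega(w)\qquad\text{for all }w\in W_{d-1}\text{ not beginning with }j.\tag{5}$$

**Lemma 3.** *For every finite $\Lambda$ with $|\Lambda|\ge2$ and every $\epsilon>0$, there are $d\ge1$ and a random map $\chi:\Lambda^{W_d}\to[v]$ such that $\mathbb P(\chi(\omega)=\chi(\omega'))\le\epsilon$ for all adjacent views $\omega,\omega'$.*

The proof is in Appendix B.

Fix $\epsilon\in(0,1/12)$ with $\beta<\gamma_K-6\epsilon$. Apply Lemma 3 with $|\Lambda|=\lceil1/\epsilon\rceil$ to obtain $d$ and $\chi$. Choose an integer $N$ with $(1-\epsilon/2)^{N-1}\le\epsilon/2$.

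### C. Existence of a Good Code

The scheme has $T$ blocks of length $\ell=n/T$. The constant $T$ is chosen in Section VI-F.

For a depth-$d$ view $\omega$ over $\mathcal M$, let $\omega|_i$ be its restriction to $W_i$. A *state* is a tuple
$$s=(\omega|_0;\ c_1,\omega|_1;\ c_2,\omega|_2;\ \ldots;\ c_d,\omega|_d),\qquad c_i\in\{0,\ldots,T\}.$$
Its *root* is the root of $\omega$. Let $s|_i$ be its initial segment ending with $\omega|_i$. We order states lexicographically, using the usual order on counters and any fixed order on the views of each depth. The set $\mathcal S$ of states has size $M^{|W_d|}(T+1)^d$.

**Lemma 4.** *If $\ell>2\epsilon^{-2}\ln(2|\mathcal S|^N)$, there is a map $\mathcal C:\mathcal S\to\mathcal Q^\ell$ with the following properties.*

*(a) States with adjacent views have codewords at distance at least $(\gamma_K-5\epsilon)\ell$.*

*(b) The codewords of any $N$ distinct states all agree in fewer than $\epsilon\ell$ positions.*

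*Proof.* Generate the $\ell$ positions independently. For each position, independently draw a uniform map $h:\mathcal M\to\Lambda$, a copy of $\chi$, and a uniform map $\pi:[v]\to\mathcal Q$ among those with fiber sizes $n_1,\ldots,n_q$. Give a state with view $\omega$ the symbol $\pi(\chi(h\omega))$, where $h\omega$ is obtained by applying $h$ to every label. Then, independently for each state, replace its symbol by a uniform one with probability $\epsilon$.

Consider two states with adjacent views. With probability at least $1-\epsilon$, the map $h$ separates their roots, and then the hashed views are adjacent. So with probability at least $1-4\epsilon$, their colors differ and neither symbol is replaced. The map $\pi$ separates two distinct colors with probability $\gamma_K$. Hence the two symbols differ with probability at least $\gamma_K-4\epsilon$.

Now consider $N$ distinct states. Condition on $h,\chi,\pi$ and on the final symbol of the first state. Each other state independently receives a different symbol with probability at least $\epsilon\gamma\ge\epsilon/2$. So all $N$ agree with probability at most $\epsilon/2$.

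By Hoeffding's inequality, each instance of (a) or (b) fails with probability at most $\exp(-\epsilon^2\ell/2)$. There are at most $2|\mathcal S|^N$ instances. ∎

### D. Encoding and Decoding

Until the end of Section VI-F, executions have no errors and arbitrary erasure patterns. In each block Alice has a state $s$ and sends $\mathcal C(s)$. The following definitions proceed by induction on the block number.

**Possible states.** A state $s$ is *possible* for Bob $j$ after block $k$ if some execution gives him his actual output in blocks $1,\ldots,k$ and has Alice in state $s$ during block $k$. A block is *clear* for him if it has at least $\epsilon\ell$ unerased symbols. By Lemma 4(b), fewer than $N$ states are possible after a clear block.

**Tables.** Bob $j$'s *table* is initially empty, and it is updated only after his clear blocks. After such a block, it contains one entry for each root of a possible state, namely the least possible state with that root. The table depends only on his output, so Alice knows it.

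**Alice's state.** Before each block, Alice sets $\omega(\emptyset)=m$. For each $j$, she takes the least entry of Bob $j$'s table whose root is not $m$. If this entry has view $\omega^j$, she sets
$$\omega(jw)=\omega^j(w)\qquad\text{for all }w\in W_{d-1}\text{ not beginning with }j.\tag{6}$$
If there is no such entry, she sets these labels to $m$. Her counter $c_i$ is the number of times that $\omega|_i$ has so far changed from one block to the next.

**Decoding.** Bob outputs the message of any execution that gives him his actual output.

### E. Stability of the Tables

Within an execution, Alice's state never decreases. Indeed, if $i$ is the least depth at which her view changes, then $c_i$ increases and all earlier entries of the state stay the same.

The *depth-$i$ table* is obtained by replacing each entry $s$ of a table by $s|_i$.

**Lemma 5.** *There are constants $A_0,\ldots,A_d$, each depending only on $K$, $N$ and its index, such that in every execution each Bob's depth-$i$ table changes at most $A_i$ times.*

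*Proof.* Let $k\le k'$. A state that is possible after block $k'$ has a *predecessor* that is possible after block $k$: take Alice's state during block $k$ in a witnessing execution. The predecessor has the same root and is no larger.

It follows that after the first clear block, the set of roots in a table can only shrink. It has fewer than $N$ members, so we may take $A_0=N$.

Suppose that the claim holds at depth $i-1$. By (6), Alice's $\omega|_i$ is determined by $m$ and the $K$ tables of depth $i-1$. So $c_i\le KA_{i-1}$ in every execution, and hence in every possible state.

Fix a Bob and a root. For each clear block $k$ after which this root is in his table, let $s_k$ be its entry. The existence of predecessors shows that $s_k$ is nondecreasing in $k$. The initial segment $(s_k|_{i-1},c_i(s_k))$ takes at most $A_{i-1}(KA_{i-1}+1)$ values.

Suppose that this segment first takes a given value at block $k$, and has the same value at block $k'\ge k$. Let $s$ be a predecessor of $s_{k'}$ at block $k$. Then
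$$s_k\le s\le s_{k'},$$
so $s$ has the same initial segment. In the witnessing execution, the counter $c_i$ therefore did not move between blocks $k$ and $k'$. Hence $s_{k'}|_i=s|_i$. There are fewer than $N$ choices for $s$.

Thus $s_k|_i$ takes at most $NA_{i-1}(KA_{i-1}+1)$ values. Being nondecreasing, it never returns to an earlier one. Allowing one more change when the root leaves the table, and summing over roots, we may take
$$A_i=N\big(NA_{i-1}(KA_{i-1}+1)+1\big).\qquad∎$$

### F. Combining Intermediate Results

The constant $A_d$ does not depend on $T$, so we may set $T=\lceil A_d/\epsilon\rceil$. For $M=q^{Rn}$ with a small enough constant $R>0$, the hypothesis of Lemma 4 holds for all large $n$.

Suppose that Bob $j$'s complete output is consistent with two different messages. Then his table has at least two entries after every clear block.

Consider a clear block $k$ that leaves his table unchanged. Let $s<s'$ be its two least entries, with views $\omega,\omega'$. Since $s$ is possible after block $k$, some execution gives Bob $j$ the same output through block $k$ and has Alice in state $s$ during that block. In that execution, she built $s$ from this same table, and the least entry with a root other than hers was $s'$. So (6) gives the first equation of (5). Exchanging the roles of $s$ and $s'$ gives the second.

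The two views are therefore adjacent, and $\mathcal C(s)$ and $\mathcal C(s')$ differ in at least $(\gamma_K-5\epsilon)\ell$ positions. Both words match Bob $j$'s output in block $k$, so all these positions were erased.

A block that is not clear has more than $(1-\epsilon)\ell$ erasures. By Lemma 5, at most $A_d$ blocks fall under neither case. So Bob $j$ suffered at least
$$(T-A_d)(\gamma_K-5\epsilon)\ell\ge(\gamma_K-6\epsilon)n>\beta n$$
erasures. This proves Proposition 1, and with it the threshold in Theorem 2. ∎

### G. The Lower Bound in (2)

Let $0<R<1-r-r/(q\gamma_K)$ and let $\epsilon>0$ be small. With the parameters of Section III, run the encoder of that section for the first $k_1=\lceil(R+\epsilon+r)T\rceil$ blocks.

Call $m'$ a *survivor* for a Bob if one of its codewords matches all his unerased symbols in these blocks. Let $k\le k_1$ be the first block with $u_k\ge(R+\epsilon)n$. Since $J(u_k,0)=u_k$, all his survivors lie in $\mathcal L_k$. So there are at most $L$ of them, and $m$ is one.

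Alice now forms a tag, using distinguishing positions much as in [6]. For each survivor $m'\ne m$ of each Bob, she records a position where the $q$-ary expansions of $m$ and $m'$ differ, together with the digit of $m$ there. The tag has $O(\log n)$ bits and identifies $m$ among every Bob's survivors. She sends it using Proposition 1 in the remaining symbols, which number at least $(1-R-r-2\epsilon)n$.

A Bob with only one survivor does not need the tag. If he has a survivor $m'\ne m$, then each of the blocks $k+1,\ldots,k_1$ contains at least $(\gamma-\epsilon)\ell$ erasures. Since $u_k<(R+2\epsilon)n$, his number of erasures so far is at least
$$(k\ell-u_k)+(\gamma-\epsilon)(k_1-k)\ell\ \ge\ (\gamma-\epsilon)(k_1\ell-u_k)\ \ge\ (\gamma r-2\epsilon)n.$$
At most $(r/q+2\epsilon)n$ erasures remain for him. For small $\epsilon$, our choice of $R$ gives
$$\frac{r/q+2\epsilon}{1-R-r-2\epsilon}<\gamma_K,$$
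so he decodes the tag. This proves (2).

The two sides of (2) exceed $1-r/\gamma$ by $\frac rq\big(\frac1\gamma-\frac1{\gamma_K}\big)$ and $r\big(\frac1\gamma-\frac1{\gamma_K}\big)$, respectively. Both are $\Theta(1/K)$ by (1). This completes the proof of Theorem 2. ∎

## VII. Proof of Theorem 3

### A. From a Stochastic Code to a Feedback Code

Take $\phi$ and $(X_m)$ attaining $P^*=P^*(n,M)$, and suppose that $KP^*<1$. Every Bob uses $\phi$.

Fix $m$. For a prefix $x$ of $X_m$ with positive probability and an output $y$ admissible for it, define $V(x,y)$ by backward induction. At length $n$, let $V(x,y)$ be $1$ if $\phi(y)\ne m$ and $0$ otherwise. At shorter lengths, let
$$V(x,y)=\sum_a\mathbb P(a\mid x)\,\max_b V(x\circ a,\,y\circ b).$$
The sum is over next symbols of positive probability, and the maximum is over outputs that preserve admissibility. The maximizers define a causal strategy, so $V(\emptyset,\emptyset)\le P^*$.

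At each step, Alice sends the symbol $a$ of positive probability that minimizes $\sum_j\max_bV(x\circ a,y^j\circ b)$. The minimum is at most the average, so $\sum_jV(x,y^j)$ never increases. It starts at no more than $KP^*<1$. At the end it counts the Bobs who decode incorrectly, so there are none.

### B. From a Feedback Code to a Stochastic Code

Take a zero-error code for $K$ receivers and fix $m$. Consider the finite zero-sum game in which Alice picks $x\in\mathcal Q^n$, the adversary picks a causal strategy $\sigma$, and Alice pays
$$g(x,\sigma)=\frac1K\,\big|\{j:\phi_j(\sigma(x))\ne m\}\big|.$$

Suppose that its value is $\delta>(n\ln q)/K$. By the minimax theorem, there is a distribution on $\sigma$ with $\mathbb E\,g(x,\sigma)\ge\delta$ for every $x$. Draw $\sigma_1,\ldots,\sigma_K$ independently from it. For fixed $x$,
$$\mathbb P\big(\phi_j(\sigma_j(x))=m\text{ for all }j\big)\le\exp(-K\delta)<q^{-n}.$$
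So there is a choice of $\sigma_1,\ldots,\sigma_K$ under which every $x$ causes some Bob to err. Run the feedback code with $\sigma_j$ acting on link $j$. Causality makes this a well-defined admissible execution, and some Bob errs in it. This is a contradiction.

Hence there is a random word $X_m$ with $\mathbb E\,g(X_m,\sigma)\le(n\ln q)/K$ for all $\sigma$. Let $\phi(y)$ be a most frequent value among $\phi_1(y),\ldots,\phi_K(y)$. It errs only if $g\ge1/2$. By Markov's inequality, $P^*\le(2n\ln q)/K$. ∎

## VIII. Proof of Theorem 4

### A. Too Few Feedback Bits

Call $m$ *safe* for Bob $j$ if there is a word $x$ such that $\phi_j(y)=m$ for every $y$ admissible for $x$. We claim that each message is unsafe for at most $2^Bn\ln q$ Bobs.

Suppose instead that $m$ is unsafe for a larger set $U$ of Bobs. For each $j\in U$ and each $x\in\mathcal Q^n$, choose an output $y(x,j)$ that is admissible for $x$ and is not decoded to $m$. Let $z(x,j)$ be the feedback sequence that Bob $j$ produces on this output.

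Independently for each Bob, draw a uniform *target* feedback sequence $\zeta_j$. For fixed $x$, the probability that $\zeta_j\ne z(x,j)$ for all $j\in U$ is at most $(1-2^{-B})^{|U|}<q^{-n}$. We may therefore fix the targets so that every $x$ has some $j\in U$ with $\zeta_j=z(x,j)$.

We now build Alice's word and all the feedback sequences in time order. Call a feedback prefix *realizable* if it is produced by some output that is admissible for the symbols sent so far. At each feedback time of Bob $j$, append the next symbol of $\zeta_j$ if the result is realizable. Otherwise, append any symbol that keeps his feedback realizable. Such a symbol exists, because a witnessing output can be continued without noise.

Alice's symbols depend only on $m$ and the feedback, so this process defines a word $x$. Each complete feedback sequence is produced by some $y^j$ admissible for $x$.

Choose $j\in U$ with $\zeta_j=z(x,j)$. The prefixes of $y(x,j)$ show that his target was realizable at every step. So his feedback is $\zeta_j$, and we may take $y^j=y(x,j)$. The resulting execution transmits $x$ and is admissible, but Bob $j$ errs. This proves the claim.

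If $K\ge2^{B+1}n\ln q$, every message is therefore safe for at least half of the Bobs. So some Bob has at least $M/2$ safe messages. Their words $x$, together with his decoder, form a zero-error code without feedback. This proves (a).

### B. Logarithmically Many Bits for Erasures

Let $p=0$ and use the codebook and decoder of Sections III and IV. Here $I_k=u_k$, so each Bob knows his own $k^*$. His lists before $k^*$ are empty, and $m\in\mathcal L_{k^*}$.

Before every block after $k^*$, he sends the set of values that are bad in that block for some ordered pair from $\mathcal L_{k^*}$. Before earlier blocks he sends the empty set. Each set has at most $L^2L'$ members, so Alice can choose $z_k$ outside all $K$ sets.

This gives exactly the separation used in Section IV-C, and every Bob decodes correctly. Each Bob sends at most $T\lceil L^2L'\log_2(|\mathcal Z|+1)\rceil=O(\log(K+1))$ bits. This proves (b). ∎

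## IX. Conclusion

Serving many receivers with full feedback and zero error is equivalent, in the sense of Theorem 3, to serving one receiver without feedback against a causal adversary. We found the capacity for every growing subexponential audience, and the erasure threshold for every fixed audience.

We have not determined $C_q^{[K]}(p,r)$ for fixed $K$ in general. For erasures, we do not know whether the upper bound in (2) is tight, even for two binary receivers. The rate in Proposition 1 is positive but not explicit. For errors, the threshold for fixed $K\ge2$ remains open in general. It is not always $\gamma_K/2$, since binary feedback codes cannot exceed $1/3$ even with one receiver [2].

## Appendix A: Proof of Inequality (3)

For $\rho\in(0,\gamma]$, let
$$\kappa_\rho=1+\log_q(1-\rho)\in[0,1],\qquad \mu_\rho=\log_q\frac{(q-1)(1-\rho)}{\rho}\ge0.$$
The derivative of $\kappa_\rho u-\mu_\rho e$ with respect to $\rho$ has the sign of $e-\rho u$.

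If $e\ge\gamma u$, the supremum over $\rho$ is attained at $\rho=\gamma$ and equals $0$. Otherwise it is approached as $\rho\to e/u$ and equals $u(1-H_q(e/u))$. So
$$J(u,e)=\sup_{0<\rho\le\gamma}(\kappa_\rho u-\mu_\rho e).$$
Each of these linear functions satisfies (3), and hence so does their supremum. ∎

## Appendix B: Proof of Lemma 3

Let $\Omega=\Lambda^W$ with the product topology. For $\xi\in\Omega$, define $\xi^j(w)=\xi(jw)$, so that $(\xi^j)^j=\xi$. Let $G$ be the graph on $\Omega$ that joins $\xi$ to $\xi^j$ whenever $\xi(\emptyset)\ne\xi(j)$. Its degree is at most $K$, and its set $\mathcal E\subseteq\Omega^2$ of ordered edges is compact.

Adjacent views are the restrictions of the two ends of an edge. To see this, set $\xi(w)=\omega(w)$ and $\xi(jw)=\omega'(w)$ for all $w\in W_d$ not beginning with $j$, and extend $\xi$ arbitrarily. By (5), $\xi$ restricts to $\omega$ and $\xi^j$ restricts to $\omega'$.

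Call a map $\chi:\Omega\to[v]$ *local* if it depends on finitely many coordinates. It is enough to find a distribution on finitely many local maps under which each edge is monochromatic with probability at most $\epsilon$.

**Step 1: Finite components are $v$-colorable.** If $K$ is odd, then $v=K+1$ and greedy coloring suffices.

Let $K=v$ be even. By Brooks' theorem [14], a finite connected graph of degree at most $K$ is $K$-colorable unless it is complete on $K+1$ vertices, or $K=2$ and it is an odd cycle. Both exceptions are $K$-regular and have odd order. But on a $K$-regular component of $G$, the map $\xi\mapsto\xi^1$ is an involution without fixed points. So a finite component of this kind has even order.

**Step 2: For every Borel probability measure $\nu$ on $\mathcal E$, some local map has monochromatic edges of measure less than $\epsilon$.** Fix an integer $D>4/\epsilon$ and enumerate the cylinder sets. Let $\psi(\xi)$ be the index of the first cylinder that contains $\xi$ and no other vertex within graph distance $2D$ of $\xi$. Then $\psi$ is Borel, and it separates distinct vertices at distance at most $2D$.

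Going through the values of $\psi$ in increasing order, greedily build a maximal set $S$ of vertices in infinite components with pairwise distances greater than $2D$. This set is Borel.

For $i\in[D]$, let $S_i$ be the set of vertices at distance exactly $i$ from $S$. Each point of $S$ has a vertex at distance $i$ from it, and that vertex lies in $S_i$. By maximality of $S$, every vertex of an infinite component is within distance $3D$ of $S_i$.

Define a Borel map $\chi_i:\Omega\to[v]$ as follows.

- On each finite component, order the vertices lexicographically and use the first proper $v$-coloring.
- On the infinite components, color the vertices outside $S_i$ greedily, in decreasing order of distance from $S_i$, breaking ties by $\psi$. Each has a still uncolored neighbor closer to $S_i$, so at most $K-1<v$ colors are forbidden.
- Give the vertices of $S_i$ color $1$.

Every monochromatic edge of $\chi_i$ touches $S_i$. The sets $S_i$ are disjoint, so for some $i$ these edges have measure at most $2/D<\epsilon/2$.

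For any finite Borel measure on $\Omega$, a Borel map into $[v]$ agrees with some local map outside a set of arbitrarily small measure. Applying this to $\chi_i$ and the sum of the two marginals of $\nu$ completes the step.

**Step 3: One distribution works for all edges.** For local $\chi$, the indicator $g_\chi$ of its monochromatic edges is continuous on $\mathcal E$. Suppose that the convex hull of these functions misses the open convex set $\mathcal O$ of continuous functions with maximum less than $\epsilon$.

By the Hahn–Banach and Riesz theorems, there is then a nonzero signed measure $\nu$ with $\int g\,d\nu\le\int g_\chi\,d\nu$ for all $g\in\mathcal O$ and all local $\chi$. Since $\mathcal O$ is closed under subtracting nonnegative continuous functions, $\nu$ is nonnegative. After normalizing $\nu$, we get $\int g_\chi\,d\nu\ge\epsilon$ for all local $\chi$. This contradicts Step 2.

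So some finite convex combination of the functions $g_\chi$ is less than $\epsilon$ everywhere. Take $d\ge1$ so that $W_d$ contains all the coordinates used by these finitely many maps. ∎
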